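\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cD}{{\cal D}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Limits of Universality for non-Gaussian Ensembles:\\
Arbitrary Spacing Statistics from a Fixed Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how rough the $N$-independent potential $V$ of an orthogonal,
unitary or symplectic ensemble may be before its level spacings, sampled
over the whole spectrum, cease to be universal. For each symmetry class
and each stationary law of positive spacings with mean one, we construct
a discontinuous $V$, uniformly close to the Gaussian potential, which
yields the semicircle law and the prescribed spacing law as
$N\to\infty$. Confinement and a smooth limiting level density therefore
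do not imply universality. For any concave modulus of continuity weaker
than Lipschitz, we obtain a potential with that modulus which produces
the spacing ratios of every such law along subsequences of $N$. This
threshold is sharp: every locally Lipschitz potential of at least linear
growth yields Wigner--Dyson spacings.
\end{abstract}

\maketitle

Level spacings serve as a fingerprint of symmetry. When the spacings of
a nucleus, a quantum dot or a chaotic billiard are collected along the
spectrum and divided by their local mean, one expects one of the three
Wigner--Dyson laws \cite{Mehta}. Within random-matrix theory this
expectation rests on the insensitivity of these laws to the probability
measure. The standard test is provided by the invariant ensembles
$P(H)\propto\exp\{-\frac{\beta N}{2}{\rm tr}\,V(H)\}$ with $V$
independent of $N$. Their levels have the joint density
\begin{equation}
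 p_N(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,
 \exp\Big\{-\frac{\beta N}{2}\sum_{i=1}^N V(\lambda_i)\Big\},
 \label{jpdf}
\end{equation}
where $\beta=1,2,4$ and Kramers doublets are counted once. The Gaussian
potential $V_G(x)=x^2/2$ gives the semicircle law on $[-2,2]$.

Following work of Br\'ezin and Zee \cite{BZ}, Hackenbroich and
Weidenm\"uller \cite{HW} gave a supersymmetry argument for the
universality of all local correlations in the three classes. Their
stated hypotheses contain no regularity condition on $V$. They ask that
$V$ grow at least linearly, keep the spectrum in a finite interval, and
produce a smooth limiting level density. The rigorous results assume
more. For $\beta=2$ they cover smooth or analytic $V$ \cite{PS}, and
regions where $V'$ and the positive level density are continuous
\cite{LL}. For $\beta=1,4$ and general $\beta$ they cover analytic or
$C^4$ potentials with a regular level density \cite{DG,BEY}. Statistics
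averaged over the spectrum are universal under H\"older conditions on
the density and regularity conditions on its support \cite{LS}, and the
limit has recently been characterized by its Gibbs property and by loop
equations \cite{recent}. The known departures from universality concern
isolated energies \cite{Freud}, very weak confinement \cite{MCIN},
weights carried by an $N$-dependent lattice \cite{BKMM}, or fractal
measures \cite{EKLY}. To our knowledge, it has not been decided whether
the hypotheses of Ref.~\cite{HW} suffice, nor which modulus of
continuity of $V$ is needed.

Here we show that these hypotheses allow any spacing statistics
whatever, and that the critical modulus is the Lipschitz one. By a
{\em spacing law} $Q$ we mean the law of a stationary sequence
$s_1,s_2,\ldots$ of positive random variables with mean one. Examples
are the Poisson law, the picket fence, and the Wigner--Dyson laws
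$Q_\beta$. Order the levels increasingly. If their empirical measure
converges weakly to a density $\rho$, put
$s_i=N\rho(\lambda_i)(\lambda_{i+1}-\lambda_i)$. We say that {\em the
spacings follow $Q$} if
\begin{equation}
 \frac1N\sum_i f(s_i,\ldots,s_{i+m-1})\longrightarrow
 \E_Q f(s_1,\ldots,s_m)
 \label{follow}
\end{equation}
in probability, for all $m$ and all continuous $f$ with compact support
in $(0,\infty)^m$. We say that {\em the ratios follow $Q$} if
Eq.~(\ref{follow}) holds with $s_i$ replaced by
$(\lambda_{i+2}-\lambda_{i+1})/(\lambda_{i+1}-\lambda_i)$ on the left
and by $s_{i+1}/s_i$ on the right. This second notion needs no unfolding
\cite{OH}. We call $V$ {\em confining} if
$\liminf_{|x|\to\infty}V(x)/|x|>0$. Throughout, $\beta\in\{1,2,4\}$.

\medskip\noindent
{\bf Theorem 1.} {\em Fix $\beta$, a spacing law $Q$, and $\epsilon>0$.
There is a Borel function $V$, independent of $N$, such that
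$V_G-\epsilon\le V\le V_G$, and $V=V_G$ outside an open subset of
$(-2,2)$ of measure less than $\epsilon$, with the following properties.
As $N\to\infty$ through all integers, the extreme levels tend to $\pm2$
in probability, the limiting level density is the semicircle, and the
spacings follow $Q$.}
\medskip

Thus a unitary ensemble which meets the hypotheses of Ref.~\cite{HW} can
display Poisson statistics, or those of the orthogonal class. For
$Q\ne Q_\beta$ its local correlations cannot tend to the Gaussian ones
at almost every energy, since Fatou's lemma would then give
$\E_Qf\ge\E_{Q_\beta}f$ for all $f\ge0$. The potential in Theorem~1 is
discontinuous. The next theorem concerns continuous ones.

\medskip\noindent
{\bf Theorem 2.} {\em (a) Let $\omega$ be an increasing concave modulus
of continuity with $\omega(t)/t\to\infty$ as $t\to0$. Let ${\cal
B}_\omega$ be the closure of $C_c^\infty(\mathbb R)$ in the norm
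$\sup|h|+\sup_{x\neq y}|h(x)-h(y)|/\omega(|x-y|)$. For all $h$ in a
dense $G_\delta$ subset of ${\cal B}_\omega$, the potential $V_G+h$ has
this property: for every $\beta$ and every spacing law $Q$, the ratios
follow $Q$ along some subsequence of $N$.

(b) For each $0<\alpha<1$ there is a confining $V$, locally H\"older
with exponent $\alpha$, whose ratios follow $Q_\beta$ along no
subsequence.}

\medskip\noindent
{\bf Theorem 3.} {\em Let $V$ be confining. Suppose that either (i) $V$
is locally Lipschitz, or (ii) $V$ is continuous and has a
square-integrable limiting level density whose support is a finite union
of intervals. Then a limiting density exists, and the spacings and the
ratios follow $Q_\beta$.}
\medskip

By Theorems 2(a) and 3(i), a concave modulus of continuity guarantees
universal ratios if and only if $\omega(t)=O(t)$. By Theorem 3(ii), the
discontinuity in Theorem~1 cannot be avoided, and continuity is enough
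to complete the hypotheses of Ref.~\cite{HW} for the statistics
(\ref{follow}). We make no positive claim at a fixed energy, and we do
not treat $S$-matrix or parametric correlations.

All three proofs start from an estimate of the logarithmic energy. Let
$V_0$ be continuous and confining. Its limiting level distribution is
the compactly supported measure $\mu$ that minimizes
$\int V_0\,d\mu-\iint\log|x-y|\,d\mu\,d\mu$ \cite{Mehta,ST}. Suppose
that $\mu$ has a density $\rho\in L^2$. Then
$U(x)=\int\log|x-y|\,d\mu(y)$ is continuous, and for a suitable constant
the function $\zeta=V_0/2-U-{\rm const}$ is nonnegative and vanishes on
the support of $\mu$ \cite{ST}. For points $x_1,\ldots,x_N$ put
$\nu=\sum_i\delta_{x_i}-N\mu$ and, as in Ref.~\cite{SS},
\begin{equation}
 \cE=N\log N-\iint_{x\ne y}\log|x-y|\,d\nu(x)\,d\nu(y).
\end{equation}
If $V-V_0$ is bounded, the law (\ref{jpdf}) of the unordered levels is
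\begin{equation}
 Z^{-1}e^{-\beta\cE/2}\,\gamma^{\otimes N},\qquad
 \gamma(dx)\propto e^{-\beta N\zeta(x)-\beta N(V-V_0)(x)/2}\,dx,
 \label{split}
\end{equation}
with $\gamma$ a probability measure. Let $\kappa(r)=r-1-\log r$ for
$0<r<1$ and $\kappa(r)=0$ for $r\geq1$. Define
\[
 \cK=\sum_{i\ne j}\kappa\Big(\frac{|x_i-x_j|}{\eta}\Big),\quad
 d(s)^2=\int\nu\big((t,t+s]\big)^2dt,\quad
 \cD=\int_\eta^\infty\frac{d(s)^2}{s^2}\,ds .
\]
We take $\eta=1/N$ except in the proof of Theorem 2(b). Constants $C$
never depend on $N$.

\medskip\noindent
{\bf Lemma 1.} {\em One has
$\frac12\cK+\cD-CN\le\cE\le\cK+\cD+CN$. If the points lie in a fixed
bounded interval and $|\nu(J)|\le D$ for all intervals $J$, then
$\cD\le CD^2N$.}
\medskip

{\em Proof.} We decompose the logarithm into triangular kernels, as in
Ref.~\cite{HS}. For any $\Lambda>0$,
$\kappa(r/\Lambda)=\int_0^\Lambda(1-r/s)_+\,ds/s$, and
$\kappa(r/\Lambda)-\log\Lambda+1\to-\log r$ as $\Lambda\to\infty$. Off
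the diagonal, the integral of $1$ against $\nu\otimes\nu$ is $-N$, and
that of $(1-|x-y|/s)_+$ is $d(s)^2/s-N$. Splitting the $s$-integral at
$\eta$ gives the identity
\begin{equation}
 \cE=\cK+\cD-2\sum_i\tilde\rho(x_i)+N\!\int\!\tilde\rho\,d\mu
 +N\log(N\eta)-N,
 \label{identity}
\end{equation}
where $\tilde\rho(x)=N\int\kappa(|x-y|/\eta)\,d\mu(y)\geq0$. For
$\eta=1/N$, $\tilde\rho$ is the convolution of $\rho$ with a probability
density. Hence $\int\tilde\rho\,d\mu\le\|\rho\|_2^2$, which proves the
upper bound.

For the lower bound, divide the line into cells of length $1/(2N)$. Let
$n_a$ be the number of points in cell $a$ and $\tilde\rho_a$ the
supremum of $\tilde\rho$ there. By the Schwarz inequality,
$\tilde\rho(x)^2\le CN\int_{|y-x|<1/N}\rho^2dy$, so
$\sum\tilde\rho_a^2\le CN$. Also $\sum n_a^2\le N+\cK/\kappa(\frac12)$.
Therefore $2\sum n_a\tilde\rho_a\le\frac12\cK+CN$. In the last
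assertion, the distribution function of $\nu$ is bounded by $D$ and has
bounded support, so $d(s)^2\le CD^2$. \eop

\medskip
The condition $\rho\in L^2$ holds for every locally Lipschitz $V_0$. To
see this, put $G(z)=\int(z-x)^{-1}d\mu(x)$ for ${\rm Im}\,z>0$, and
displace $\mu$ infinitesimally along the vector fields
$\pm{\rm Im}\,(z-x)^{-1}$. Minimality gives
$|{\rm Im}\,G^2|\le C|{\rm Im}\,G|$, where $C$ is the Lipschitz constant
near the support. Thus ${\rm Re}\,G$ is bounded, and $U$ is Lipschitz.
Since $G=O(1/z)$, the $L^2$ norm of ${\rm Re}\,G$ on horizontal lines is
bounded. The function ${\rm Im}\,G$ has the same norm, so $\mu$ has a
density in $L^2$. If $V_0$ is $C^2$, the variation gives
$G^2=\int V_0'(x)(z-x)^{-1}d\mu$. Then $G^2-V_0'({\rm Re}\,z)G$ is
bounded near the support, so $G$ and $\rho$ are bounded.

The examples work by trapping levels in narrow wells.

\medskip\noindent
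{\bf Lemma 2.} {\em Let $R\ge1$ and $A\ge2$. Suppose that (i) there are
disjoint intervals $J_1,\ldots,J_N$ with $\gamma(J_i)\ge e^{-R}/N$ and
$\cE\le RN$ on $J_1\times\cdots\times J_N$, and (ii) $\Omega$ is a union
of intervals, called wells, of length at most $e^{-A}/N$, with
$\gamma(\Omega^c)\le e^{-A}$. Then, with probability at least
$1-2e^{-N}$, one can discard at most $CNR/A$ levels so that the others
lie in $\Omega$ and no two share a well. Here $C$ depends only on
$V_0$.}
\medskip

{\em Proof.} By (i), $Z\ge N!\,N^{-N}e^{-(1+\beta/2)RN}$. By Lemma~1,
the density of the levels relative to $\gamma^{\otimes N}$ is then at
most $\exp(C_1RN-\beta\cK/4)$. The probability that $n$ or more levels
lie outside $\Omega$ is at most $2^Ne^{C_1RN-An}$. The probability that
$\beta\cK/4>(C_1+1)RN$ is at most $e^{-N}$. Each gap of length at most
$e^{-A}/N$ contributes at least $A-1$ to $\cK$. We discard the left
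endpoints of these gaps and the levels outside $\Omega$. \eop

\medskip
To position the wells, we encode $Q$ in periodic patterns. For each $n$
there are numbers $\sigma_1,\ldots,\sigma_n\ge1/n$ with sum $n$ whose
averages (\ref{follow}) converge to those of $Q$ as $n\to\infty$.
Indeed, concatenate independent samples of $(s_1,\ldots,s_b)$. By the
law of large numbers, the mean of the first $n$ terms tends to one, and
their averages tend to those of $Q$ up to $O(m/b)$. Let $b$ grow slowly
with $n$, normalize the sum, and replace each term $\sigma$ by
$(1-1/n)\sigma+1/n$.

Extend the pattern periodically. For a multiple $M$ of $n$ let
\begin{equation}
 Y(n,M)=\Big\{\frac1M\Big(\sigma_1+\cdots+\sigma_j-\frac1{2n}\Big):
 1\le j\le M\Big\}\subset(0,1).
\end{equation}
A subinterval of $[0,1]$ of length $l$ contains $lM$ of these points,
up to an error of at most $n$. We carry them to the energy axis by the
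quantile function $T$ of $\mu$. Note that inserting or deleting one
level changes only $O(m)$ terms in Eq.~(\ref{follow}).

\medskip
{\em Proof of Theorem 1.} We take $V_0=V_G$. We use successive
generations of wells, each slightly deeper and much narrower than the
last, so that at most two generations carry weight at a given $N$.
Consecutive generations will nearly coincide in position, which is what
gives convergence for all $N$. The underlying fact that a set of small
measure can have almost full capacity is familiar from the theory of
orthogonal polynomials \cite{StahlTotik}.

Put $M_r=r(r+2)^{11}$ and $Y_r=Y(r,M_r)$. For an integer $k$ write
$\sqrt k=r+\theta$ with $r$ an integer and $0\le\theta<1$, and set
\begin{equation}
 X_k=\big(Y_{r+1}\cap(0,\theta)\big)\cup\big(Y_r\cap[\theta,1)\big).
\end{equation}
As $k$ grows, a front at $\theta$ sweeps repeatedly across the spectrum
and replaces one pattern by the next. We have $|X_k|\sim k^6$, and $X_k$
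and $X_{k+1}$ differ in $O(k^6/r)$ points.

Let $c=\beta\epsilon/2$. Let $\Omega_k$ be the union of the open
intervals of length $e^{-ck^5/5}$ centered at the points of $T(X_k)$.
We define
\begin{equation}
 V=V_G-\epsilon\,\sup_{k\ge k_0}\,(1-1/k)\,1_{\Omega_k}.
 \label{potential}
\end{equation}
For large $k_0$ the sets $\Omega_k$ lie in $(-2,2)$, where $\zeta=0$,
and have total measure less than $\epsilon$.

Let $k^6\le N<(k+1)^6$ with $k$ large. The length of a well of
generation $j$, multiplied by its Boltzmann factor, is $e^{\psi(j)}$,
where
\[
 \psi(j)=cN(1-1/j)-cj^5/5,\qquad \psi'(j)=c\,(N-j^6)/j^2 .
\]
The function $\psi$ is concave. Its maximum $\psi^*$ over the integers
exceeds $cN/2$ and is attained at some $j^*\in\{k,k+1\}$. The formula
for $\psi'$ shows that $\psi(k)-\psi(k-1)$ and $\psi(k+1)-\psi(k+2)$
are at least $ck^3$. Hence
$\psi(j)\le\psi^*-ck^3\,{\rm dist}(j,\{k,k+1\})$.

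Take $\Omega=\Omega_k\cup\Omega_{k+1}$. Before normalization, the weight
$\gamma$ gives $\Omega^c$ a mass of at most
\[
 C+C\sum_{j\ne k,k+1}j^6e^{\psi(j)}\le e^{\psi^*-ck^3/2}.
\]
Its total mass is at most $CNe^{\psi^*}$, and each well of generation
$j^*$ has mass at least $e^{\psi^*}$. So condition (ii) of Lemma~2 holds
with $A=ck^3/2$, and each well of generation $j^*$ has
$\gamma$-measure at least $1/(CN)$.

For condition (i) we select $N$ of these wells. Since
$N\le(r+1)^{12}$, we have $M_{r+1}\geq M_r\ge(1+9/r)N$. Cut $[0,1]$ into
intervals of length $n/N$ with integers $k\le n\le2k$. Because
$n\geq r^2$, such an interval contains at least
$n(1+9/r)-2r-1\ge n+1$ points of $X_{j^*}$. Omit the last point before
the front, if there is one, and choose $n$ points in each interval. Let
$J_1,\ldots,J_N$ be the corresponding wells. They are at least $N^{-2}$
apart, and each has $O(r)$ others within distance $1/N$. On their
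product, $\cK\le CNr\log N$ and $|\nu(J)|\le Ck$ for all intervals $J$.
By Lemma~1, condition (i) holds with $R=Ck^2$.

Since $R/A=O(1/k)$, Lemma~2 places all but $o(N)$ levels next to
distinct points of $T(X_k\cup X_{k+1})$. This set has $(1+o(1))N$
points. With probability tending to one, the spectrum therefore arises
from $T(X_k)$ by $o(N)$ insertions and deletions and by displacements of
at most $e^{-ck^5/5}$. The empirical measure of $T(X_k)$ tends to the
semicircle. Away from the edges, its unfolded spacings are those of the
patterns of lengths $r$ and $r+1$, up to factors $1+o(1)$. Hence the
spacings follow $Q$.

It remains to exclude outliers. For $\delta>0$ and polynomials $P$ of
degree at most $N$, the region $|x|>2+\delta$ contributes an
exponentially small fraction of $\int|P|^\beta e^{-\beta NV_G/2}dx$,
uniformly in $P$ (Ref.~\cite{ST}, Sec.~III.6). The same holds for $V$,
since $V\le V_G$ with equality in that region. We apply this to the
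conditional law of one unordered level given the others, and sum over
the $N$ levels. \eop

\medskip
{\em Proof of Theorem 2(a).} Fix $\beta$, $Q$, finitely many test
functions, and $\epsilon>0$. Consider the set of $h\in{\cal B}_\omega$
for which, for some $N>1/\epsilon$, the expected errors in the ratio
version of Eq.~(\ref{follow}) are all less than $\epsilon$. This set is
open, because at fixed $N$ the law (\ref{jpdf}) depends continuously on
$h$ in the supremum norm. It suffices to show that it is dense. Baire's
theorem, applied to countable dense families of laws and test functions,
then proves the claim.

Let $V_0=V_G+h_0$ with $h_0\in C_c^\infty$. Then $\rho$ is bounded and
$\zeta$ is locally Lipschitz. Choose a pattern for $Q$ of large length
$n$, then a large $A$, and then a large multiple $N$ of $n$. The $N$
points of $T(Y(n,N))$ lie in the support of $\mu$ and are at least
$1/(nN\|\rho\|_\infty)$ apart. Center wells of length $e^{-A}/N$ at
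them, and let $J_i$ be the middle halves of the wells. Take a smooth
$\chi$ with $0\le\chi\le1$ and $|\chi'|\le CNe^A$, equal to one on the
$J_i$ and to zero outside the wells. Put
\begin{equation}
 V=V_0-\frac{6A}{\beta N}\,\chi .
\end{equation}
Over a distance $t$, the perturbation changes by at most
$C_A\min(t,1/N)$. By concavity of $\omega$, its norm in
${\cal B}_\omega$ is at most $C_A/N+C_A/(N\omega(1/N))$. This tends to
zero as $N\to\infty$, precisely because $\omega$ is not Lipschitz.

On the wells $N\zeta\le C$. Before normalization, $\gamma$ thus gives
mass at least $e^{2A}/(CN)$ to each $J_i$, at most $e^{2A}$ to all wells
together, and at most $C$ to their complement. On $\prod J_i$, the
quantities $\cK/N$ and $\sup_J|\nu(J)|$ are bounded in terms of $n$ and
$V_0$. So Lemma~2 applies with $R$ independent of $A$ and $N$. With high
probability the spectrum consists of one level per well, up to $CNR/A$
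insertions and deletions. For large $A$ its ratio averages are as close
as we wish to those of the well centers.

Finally, the monotone function $T$ has a finite positive derivative at
almost every point of $(0,1)$. As $N\to\infty$, it is therefore affine
up to a relative error $o(1)$ on all but a fraction $o(1)$ of the
periods of $Y(n,N)$. The ratio averages of the centers approach those of
the pattern, up to $O(m/n)$. \eop

\medskip
{\em Proof of Theorem 2(b).} Let ${\cal C}$ be a self-similar
middle-interval Cantor set of dimension $\delta\in(\alpha,1)$, and let
$\mu$ be its natural measure. Then $\mu(J)\le C|J|^\delta$ for intervals
$J$, so $U$ is H\"older with exponent $\delta$. Put
$\zeta={\rm dist}(\cdot,{\cal C})^\alpha+{\rm dist}(\cdot,{\cal C})^2$
and $V=2U+2\zeta$. The levels have a density proportional to
$\exp\{-\beta\cE/2-\beta N\sum\zeta(x_i)\}$.

Let $\mu'$ be $\mu$ smeared uniformly over a length $N^{-1/\alpha}$. Its
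potential differs from $U$ by $O(1/N)$, its density is at most
$N^{1/\alpha}$, and $N\zeta\le2$ on its support. Jensen's inequality
with independent points of law $\mu'$ bounds the normalization integral
below by $e^{-CN\log N}$. Equation~(\ref{identity}) remains valid, and
for $\eta=N^{-1/\delta}$ we have $\tilde\rho\le C$ and
$\cE\ge\cK-CN\log N$. It follows that
$\cK+N\sum\zeta(\lambda_i)\le CN\log N$ with probability tending to one.

Fix $\tau$ with $1/\delta<\tau<1/\alpha$. The bound on $\sum\zeta$ puts
all but $o(N)$ levels within $o(N^{-\tau})$ of ${\cal C}$. The bound on
$\cK$ shows that $\lambda_{i+m}-\lambda_i\le N^{-\tau}$ for at most
$CN/m$ indices $i$. Every interval $J$ contains a subinterval of length
$c_0|J|$ disjoint from ${\cal C}$, with $c_0>0$ fixed. So for a fraction
$1-C/m-o(1)$ of the indices, one of $m$ consecutive gaps is at least
$c_0/2$ times their sum. This is a closed condition on the ratios. By
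the ergodic theorem, its probability under $Q_\beta$ tends to zero as
$m\to\infty$. A large fixed $m$ gives the claim. \eop

\medskip
We now turn to the converse, Theorem~3. As in Ref.~\cite{BEY}, we
condition on the levels outside a block. This leads to densities
\begin{equation}
 q(x)\propto\prod_{i<j}(x_j-x_i)^\beta\prod_{j}e^{-W(x_j)},\qquad
 0<x_1<\cdots<x_L<y,
 \label{block}
\end{equation}
where $W(x)$ is a linear function minus $\beta\sum_k\log|x-y_k|$. The
$y_k$ lie outside $(0,y)$ and include $0$ and $y$. Thus $W$ is convex,
and $q$, extended by zero, is Lipschitz on $\mathbb R^L$. Write
$g_i=x_{i+1}-x_i$ and
\[
 \Gamma=\sum_{j>1}\frac1{x_j-x_1}+\sum_{j<L}\frac1{x_L-x_j}.
\]
The next lemma couples two such blocks so that their gaps are locally
ordered. The monotonicity behind it was observed by Tsai \cite{Tsai}.
Counting sign changes follows Liggett's treatment of the exclusion
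process \cite{Liggett}. Optimal transport of log-gases, with other cost
functions, appears in Refs.~\cite{LS,recent}.

\medskip\noindent
{\bf Lemma 3.} {\em Two densities $q,q'$ of the form (\ref{block}) have
a coupling under which $w_i=g_i-g_i'$ satisfy
\begin{equation}
 2\,\E\sum_{i,j:\,w_iw_j<0}a_{ij}|w_j|\le\E_q\Gamma+\E_{q'}\Gamma .
 \label{order}
\end{equation}
Here $a_{ij}$ is a positive continuous function, determined by $j-i$, of
the gaps of both blocks with indices between $i$ and $j$ inclusive.}
\medskip

{\em Proof.} Take a coupling that minimizes $\E\sum|w_i|$. By
Kantorovich duality \cite{Villani}, there is a function $\phi$ on
$\mathbb R^L$ with $\phi(x)-\phi(x')\le\sum|w_i|$ for all $x,x'$, and
with equality almost surely. A common translation of $x$ and $x'$ by a
vector $v$ leaves the $w_i$ unchanged. Hence
$\phi(x+v)-\phi(x'+v)$ is almost surely maximal at $v=0$. Since $\phi$
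is differentiable almost everywhere, $\nabla\phi(x)=\nabla\phi(x')$
almost surely. The function $\phi$ depends only on the gaps, and
$e_i=\partial\phi/\partial g_i$ satisfies $|e_i|\le1$ and
$e_iw_i=|w_i|$.

The expectation $\int\phi(x+v)(q-q')(x)\,dx$ is also maximal at $v=0$.
It is $C^2$ in $v$, because $\nabla\phi$ is bounded and $\nabla q$,
$\nabla q'$ are integrable. Its Laplacian at zero is nonpositive, which
means that
\begin{equation}
 \E\sum_ie_i\big[(\partial_{i+1}-\partial_i)\log q(x)
 -(\partial_{i+1}-\partial_i)\log q'(x')\big]\ge0 .
 \label{laplace}
\end{equation}
We have $(\partial_{i+1}-\partial_i)\log q
=\beta b_i(g)-[W'(x_{i+1})-W'(x_i)]$, where
\[
 b_i=\frac2{g_i}+\sum_{k\ne i,i+1}
 \Big(\frac1{x_{i+1}-x_k}-\frac1{x_i-x_k}\Big),\qquad
 \sum_ib_i=\Gamma .
\]
By convexity, the terms containing $W$ contribute at most
$\E_q[W'(x_L)-W'(x_1)]$ in absolute value. This equals
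$\beta\,\E_q\Gamma$, since $\int(\partial_L-\partial_1)q=0$. The same
holds for $q'$.

For $j\ne i$, the derivative $\partial b_i/\partial g_j$ is the sum of
the positive terms $|(x_k-x_i)^{-2}-(x_k-x_{i+1})^{-2}|$ over the points
$x_k$ on the far side of gap $j$. Moreover,
$\sum_i\partial b_i/\partial g_j=\partial\Gamma/\partial g_j\le0$. Let
$B_{ij}$ be the average of $\partial b_i/\partial g_j$ over the segment
from $g'$ to $g$, and let $a_{ij}$ be the part of it due to the nearest
such $x_k$. Then
\begin{align*}
 \sum_ie_i[b_i(g)-b_i(g')]
 &=\sum_j|w_j|\sum_iB_{ij}-\sum_{i\ne j}B_{ij}(|w_j|-e_iw_j)\\
 &\le-2\sum_{w_iw_j<0}a_{ij}|w_j| .
\end{align*}
Inserting this in Eq.~(\ref{laplace}) proves the lemma. \eop

\medskip
{\em Proof of Theorem 3.} We use only that $\rho\in L^2$ and that $V$ is
differentiable almost everywhere on $\{\rho>0\}$. In case (i) the first
property was shown above and the second is automatic. In case (ii),
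$V=2U+{\rm const}$ on the support, and $U'$ is a multiple of the Hilbert
transform of $\rho$, so it lies in $L^2$.

We first establish the local mean spacing. Take $V_0=V$ in
Eq.~(\ref{split}). Divide the convex hull of the support into intervals
$S_j$ of $\mu$-measure $1/N$. For independent points $x_j$ with
densities $N\rho1_{S_j}$, the mean of $\cE$ is
\[
 N\log N+N^2\sum_j\iint_{S_j^2}\log|x-y|\,d\mu\,d\mu
 \le\sum_j\log(N|S_j|)\le CN .
\]
Since $\int\rho\log\rho<\infty$, Jensen's inequality and a sum over the
$N!$ orderings give $Z\ge e^{-CN}$. By Lemma~1, the density of the
levels relative to $\gamma^{\otimes N}$ is at most
$\exp\{CN-\beta(\cK+\cD)/4\}$. Consequently $\cK+\cD\le CN$ with
probability tending to one. Also, as in Lemma~2, sets of vanishing
$\gamma$-measure contain $o(N)$ levels. The density of $\gamma$ is at
most $Ce^{-\zeta}$, a fixed integrable function. So if $I$ is a
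uniformly random index,
\begin{equation}
 u_N\to0\ \mbox{almost everywhere}\quad\Longrightarrow\quad
 u_N(\lambda_I)\to0\ \mbox{in probability}.
 \label{ae}
\end{equation}
In particular this applies, for every $K$, to
$u_N(x)=N\int_{|y-x|\le K/N}|\rho(y)-\rho(x)|\,dy$.

The function $d$ is subadditive, so
$d(s)^2\le(8/s)\int_{s/4}^{3s/4}d^2\le8s\cD$ for $s\ge4/N$. Let
$n_K(t)$ be $K^{-1}$ times the number of levels in $(t,t+K/N]$. It
follows that $\|n_K-\rho\|_2\le CK^{-1/2}+o(1)$. The same bound holds in
$L^1$, since both functions are probability densities and $\rho$ has
compact support.

Choose $t$ uniformly in $[\lambda_I-\sqrt K/N,\lambda_I)$. Given the
spectrum, $t$ has density $n_{\sqrt K}$, which is close to $\rho$ in
$L^1$. Let $N\to\infty$ and then $K\to\infty$. Then $\rho(t)$ is tight
in $(0,\infty)$, and $n_{K'}(t)-\rho(t)\to0$ in probability for
$K'=\sqrt K$, $K$ and $K+\sqrt K$. By Eq.~(\ref{ae}),
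$\rho(t)-\rho(\lambda_I)\to0$ as well. Since
\[
 Kn_K(t)-\sqrt K\,n_{\sqrt K}(t)\le Kn_K(\lambda_I)
 \le(K+\sqrt K)\,n_{K+\sqrt K}(t),
\]
we get $n_K(\lambda_I)/\rho(\lambda_I)\to1$. Letting $K/\ell$ run
through a fine finite grid, we conclude that
\begin{equation}
 \ell^{-1}N\rho(\lambda_I)(\lambda_{I+\ell}-\lambda_I)\to1
 \label{lln}
\end{equation}
in probability, as $N\to\infty$ and then $\ell\to\infty$. Together with
$\cK\le CN$, this makes $s_I$ tight in $(0,\infty)$. By
Eq.~(\ref{ae}), we then also have
$\rho(\lambda_{I+j})/\rho(\lambda_I)\to1$ for each fixed $j$.

Next fix $L$. Condition on $I$ and on all levels other than
$\lambda_{I+1},\ldots,\lambda_{I+L}$, and put
$x_j=N\rho(\lambda_I)(\lambda_{I+j}-\lambda_I)$. Apply Eq.~(\ref{ae}) on
$\{\rho>0\}$ to
\[
 u_N(x)=N\sup_{|y-x|\le K/N}|V(y)-V(x)-V'(x)(y-x)| .
\]
It shows that we may replace $V$ on the block by its tangent, with an
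error in total variation that tends to zero in probability. The
conditional density then has the form (\ref{block}).

We need to bound $\E_q\Gamma$. By Pr\'ekopa's theorem that marginals of
log-concave functions are log-concave \cite{Prekopa}, a difference
$X=x_j-x_i>0$ has density $X^\beta e^{-\Theta(X)}$ with $\Theta$ convex.
Integration by parts gives $\E_q\Theta'=\beta\,\E_qX^{-1}$ and
$\E_q(X\Theta')=\beta+1$. Since $X$ and $\Theta'(X)$ are positively
correlated, $\E_qX^{-1}\le2/\E_qX$. By Markov's inequality, $1/\E_qX$ is
$O(1/X)$ in probability. The $O(\sqrt L)$ terms of $\E_q\Gamma$ that
span at most $\sqrt L$ gaps are bounded by those of the first and last
gap, which are $O(1)$. The remaining terms are $O(L^{-1/2})$ by
monotonicity and Eq.~(\ref{lln}). Hence $\E_q\Gamma=O(\sqrt L)$ in
probability as $N\to\infty$, uniformly in $L$.

All this applies equally to the Gaussian ensemble, which provides an
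independent random density $q'$. Couple the two blocks by Lemma~3. The
optimal coupling can be chosen measurably in $(q,q')$ \cite{Villani}.
Select a run of $\ell$ consecutive gap indices uniformly within the
block. The conditional expectation of its share of the sum in
Eq.~(\ref{order}) is $O(\ell/\sqrt L)$ in probability. Within the run,
the $a_{ij}$ are bounded below in probability, by tightness of the gaps.
If the $w_j$ in the run take both signs, then every nonzero $w_j$ occurs
in that share. Therefore
\[
 \sum_{j\in{\rm run}}|w_j|-\Big|\sum_{j\in{\rm run}}w_j\Big|\to0
\]
in probability, as $N\to\infty$ and then $L\to\infty$. Now let
$\ell\to\infty$. Equation~(\ref{lln}), applied to both ensembles, gives
$\ell^{-1}\sum w_j\to0$. It follows that $\ell^{-1}\sum|w_j|\to0$.

For the Gaussian ensemble, the spacings after a uniformly chosen level
converge in law to $Q_\beta$. This is the spacing law of the sine
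process seen from a typical point, and it is ergodic because that
process is mixing \cite{Mehta}. So the average of $f$ over the Gaussian
run tends to $\E_{Q_\beta}f$. By uniform continuity of $f$, the same
holds for the run taken from $V$. The left side of Eq.~(\ref{follow}) is
the mean of these bounded averages over the position of the run, up to a
vanishing error. This proves Eq.~(\ref{follow}). The statement for
ratios follows because $\rho(\lambda_{I+1})/\rho(\lambda_I)\to1$. \eop

\medskip
In summary, the limiting level density of an invariant ensemble does not
by itself control its level spacings. A bounded, $N$-independent change
of the Gaussian potential on a set of small measure preserves the
semicircle and can impose any stationary law of positive spacings with
mean one. Among concave moduli of continuity, the Lipschitz condition is
exactly what guarantees Wigner--Dyson ratios, averaged over the
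spectrum, in all three symmetry classes.

\end{document}
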